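# Slowly Changing Bandit Algorithms Can Fail in Discounted MDPs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An MDP can be controlled by running an independent adversarial bandit algorithm in each state and feeding it Monte Carlo returns. We ask how much influence these learners may have over one another's visits before their individual guarantees stop implying a global one. Let $\gamma$ be the discount factor and $\Lambda$ the largest factor by which a change of action changes a transition probability. If $\gamma\Lambda<1$, every rate-optimal bandit algorithm that changes at rate $\tilde O(1/\sqrt T)$ gives $\tilde O(\sqrt T)$ regret, without ergodicity or mixing assumptions. If $\gamma\Lambda>1$, such algorithms can have linear regret in a fixed, ergodic, fast mixing MDP. This disproves the main theorem of Kash, Reyzin and Yu (2024). We then determine what happens to Exp3. On ergodic MDPs whose parameters are all polylogarithmic in $T$, its worst-case regret under the best learning rate is $T^{1-\Theta(1/\log\log T)}$.

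## 1 Introduction

A black-box reduction from reinforcement learning to bandits would let results about bandits carry over to MDPs. Kash, Reyzin and Yu (2024) propose a very simple one. Each state has its own bandit learner, which acts when the state is visited and later observes the discounted return. Their main theorem states that, under ergodicity and fast mixing, any sufficiently slowly changing learner with $\tilde O(\sqrt T)$ regret yields $\tilde O(\sqrt T)$ regret in the MDP.

A learner's guarantee covers only the rounds in which its state is visited, and the other learners help determine those rounds. Ergodicity keeps visit rates positive, but still allows them to rise and fall with the learner's performance. This raises a question: *how much control over one another's visits can the learners have before local no-regret guarantees cease to add up?*

We measure this control by the *influence* $\Lambda$ of the MDP, the largest ratio between the probabilities that two actions assign to the same transition. The threshold is $\Lambda=1/\gamma$ (Theorem 6).

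- **Below the threshold** the reduction is valid in every MDP. Neither ergodicity nor mixing is needed.
- **Above the threshold** it can have linear regret even under both assumptions. If $\Lambda$ is unrestricted, three states and three actions suffice, for every $\gamma\in(0,1)$.

The theorem of Kash et al. is therefore false as stated, and Section 5.2 identifies the step that fails.

The learner in this counterexample is designed for the purpose, so one might hope that standard algorithms escape. Exp3 does not. For every learning rate, it has regret $T^{1-O(1/\log\log T)}$ on a two-action MDP whose size, mixing time and inverse visit probabilities are polylogarithmic in $T$ (Theorem 7). For a suitable learning rate we prove a matching upper bound (Theorem 8).

## 2 Related Work

The closest work is Kash et al. (2024), whose algorithm and notion of regret we use. Per-state learners also appear in Even-Dar et al. (2009), Neu et al. (2010) and Wei et al. (2020). Those algorithms update all states on a common schedule or correct for visit probabilities, so our results do not affect them. Kash, Sullins and Hofmann (2020) analyze asynchronous per-state learners with bootstrapped feedback when the updated state is drawn uniformly at random.

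Uneven update frequencies are known to make Monte Carlo policy iteration cycle (Bertsekas and Tsitsiklis, 1996), but the learners there have no regret guarantee. Kovařík and Lisý (2020) show that no-regret selection does not ensure convergence of tree search in simultaneous-move games. Their learners follow a coordinated pattern and keep a no-regret algorithm as a fallback, a device also used by Monnot and Piliouras (2017). We borrow this device. Our learners must also change slowly and stay coordinated without a clock. The traps of Section 5.2 are strict coarse correlated equilibria weighted by state visits. D'Andrea and Light (2026) study equilibria with this kind of weighting in Markov games.

**Additional related work.** Our positive result adds up individual deviation inequalities, as smoothness arguments do (Roughgarden, 2015). Our Exp3 instance passes delays along a chain, like the softmax policy gradient lower bound of Li et al. (2021). Exponential weights avoids that lower bound when all states are updated equally (Agarwal et al., 2021). We exploit its failure to forget, which Cai et al. (2024) identified as an obstacle in games. Hou (2024) studies per-node learners that starve their successors of visits, whereas every state in our instances is visited often.

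## 3 Preliminaries

### 3.1 Discounted MDPs

An MDP has $S$ states, $A\ge2$ actions, a kernel $P$, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ has values $V^\pi,Q^\pi$, advantage $\mathrm{Adv}^\pi=Q^\pi-V^\pi$ and, when it is unique, stationary distribution $\mu^\pi$. Fix a deterministic optimal policy $\pi^*$, and let $g(s,a)=V^*(s)-Q^*(s,a)$ be the *gap*.

The *influence* of the MDP is the least $\Lambda\in[1,\infty]$ such that
$$P(s'|s,a)\le\Lambda\,P(s'|s,b)\qquad\text{for all }s,s',a,b.$$

The number of rounds $T$ is known, and $L=\lceil\log T\rceil$.

### 3.2 Assumptions

**Assumption 1.** There is $\beta>0$ such that $\liminf_t\Pr(S_t=s)\ge\beta$ for every state $s$, initial distribution and sequence of Markov policies.

**Assumption 2.** There is $\tau\ge1$ such that $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all policies $\pi$ and distributions $\nu,\nu'$.

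Kash et al. require Assumption 1 only for stationary policies. Our version is stronger, so our counterexamples satisfy their hypotheses. If all transition probabilities are at least $\varepsilon/S$, both assumptions hold with $\beta=\varepsilon/S$ and $\tau=1/\varepsilon$.

### 3.3 Slowly Changing Algorithms

A bandit algorithm maps its own past actions and feedback to a distribution over actions. It has *rate* $c$ if each feedback moves this distribution by at most $c$ in $\ell_1$. It has *regret* $\mathcal R$ if
$$\mathbb E\sum_{n\le T}\big(y_n(a)-y_n(a_n)\big)\le\mathcal R$$
for every action $a$ and every adaptive adversary choosing gains $y_n\in[0,1]^A$.

Exp3 with learning rate $\eta\in(0,1]$ (Auer et al., 2002) starts with weights $w(a)=1$. It plays $p=(1-\eta)q+\eta/A$, where $q=w/\|w\|_1$. After playing $a$ and receiving $y$, it multiplies $w(a)$ by $e^z$, where $z=\eta y/(Ap(a))$. It has rate $2\eta$, and for $\eta\le1/2$ it has regret $A\log A/\eta+4\eta T$ (Lemma 11).

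## 4 The Black-Box Algorithm

Let $H=\lceil\log_\gamma((1-\gamma)/\sqrt T)\rceil$ and $m=H+1$. To absorb the delay in observing returns, the reduction keeps $m$ copies of a bandit algorithm Base in each state, following Joulani et al. (2013).

> **Algorithm 1: Main** (Kash et al., 2024)
>
> Create a copy of Base for each $x=(s,h)$, where $s$ is a state and $h\in\mathbb Z_m$ is the copy's *residue*. In round $t$:
>
> 1. The copy $X_t=(S_t,\,t\bmod m)$ draws $A_t$, and the reward $R_t$ is collected. We call this a *pull* of $X_t$.
> 2. At the end of round $t+H$, that copy receives $y_t=(1-\gamma)\sum_{k=0}^H\gamma^kR_{t+k}$.

Rounds $t,\dots,t+H$ form the *window* of the pull. For the analysis we let the process continue beyond round $T$. Let $\mathcal F_t$ be the history up to and including $S_t$.

### 4.1 Regret

The distributions held by the copies at the start of round $t$ form a stationary policy $\pi_t$ on the pairs $x=(s,h)$. Let $V_t,Q_t$ be its values, and put $\delta_t(x)=V^*(s)-V_t(x)\ge0$. Define
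$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\delta_t(X_t),\qquad \mathrm{Gap}(T)=\mathbb E\sum_{t\le T}g(S_t,A_t).$$

Write $P_af(x)=\sum_{s'}P(s'|s,a)f(s',h+1)$, and write $P_*$ when $a=\pi^*(s)$. The Bellman equations give
$$V^*(s)-Q_t(x,a)=g(s,a)+\gamma P_a\delta_t(x).\tag{1}$$
In particular $\mathrm{Gap}(T)\le\mathrm{Reg}(T)$. All our lower bounds hold for $\mathrm{Gap}(T)$, so they depend only on the actions actually taken.

### 4.2 Monte Carlo Feedback

**Lemma 1.** *Suppose Base has rate $c$, and let $\epsilon_T=c/(1-\gamma)^2+T^{-1/2}$. Let $U_t(a)$ be the mean of $y_t$ given $\mathcal F_t$ when $a$ is played in round $t$. Then*
$$\big|U_t(a)/(1-\gamma)-Q_t(X_t,a)\big|\le\epsilon_T.$$

*Proof.* Each copy is updated at most once during a window. We can therefore couple the trajectory with one that follows $\pi_t$, so that they separate by round $t+k$ with probability at most $kc$ for $k\le H$. This changes the expected return by at most $\sum_kk\gamma^kc\le c/(1-\gamma)^2$. Truncating the return changes it by at most $\gamma^{H+1}/(1-\gamma)\le T^{-1/2}$. ∎

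## 5 Regret Analysis

We first show that local guarantees add up below the threshold. Above it, we find cycles of policies along which every learner has negative regret, and then build a bandit algorithm that follows such a cycle.

### 5.1 Local to Global

**Lemma 2.** *Suppose the influence is at most $\Lambda<1/\gamma$, and Base has regret $\mathcal R$ and rate $c$. Then*
$$\mathrm{Reg}(T)\le\frac1{1-\gamma\Lambda}\left(\frac{Sm\mathcal R+\Lambda H}{1-\gamma}+4\Lambda\epsilon_TT\right).$$

*Proof.* Each copy faces an adaptive adversary that simulates the MDP and the other copies. At a pull, this adversary simulates one window for each action, which is possible because the copy is not consulted again within the window. It offers the resulting returns as gains, and keeps the window of the action chosen. After round $T$ it offers zero gains.

Compare each copy $(s,h)$ with the action $\pi^*(s)$, and sum over copies. By Lemma 1 and (1),
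$$\mathbb E\sum_{t\le T}\big(\delta_t-\gamma P_*\delta_t\big)(X_t)\le\frac{Sm\mathcal R}{1-\gamma}+2\epsilon_TT.\tag{2}$$

Since $\delta_t\ge0$, the bound on the influence and (1) give
$$\gamma P_*\delta_t(x)\le\Lambda\gamma\sum_a\pi_t(a|x)P_a\delta_t(x)=\Lambda\Big(\delta_t(x)-\sum_a\pi_t(a|x)g(s,a)\Big).$$
The left side of (2) is thus at least $\Lambda\,\mathrm{Gap}(T)-(\Lambda-1)\mathrm{Reg}(T)$.

Next, telescope the Bellman equation for $V^*$ over a window and apply Lemma 1. This gives
$$\mathbb E\,\delta_t(X_t)\le\sum_{k=0}^H\gamma^k\,\mathbb E\,g(S_{t+k},A_{t+k})+2\epsilon_T.$$
Summing over $t$ and using $g\le1/(1-\gamma)$, we obtain
$$\mathrm{Gap}(T)\ge(1-\gamma)\mathrm{Reg}(T)-\frac H{1-\gamma}-2\epsilon_TT.$$
The lemma follows because $\Lambda(1-\gamma)-(\Lambda-1)=1-\gamma\Lambda$. ∎

### 5.2 Traps

While a policy $\sigma$ is played, state $s$ accumulates regret against action $a$ at a rate proportional to $\mu^\sigma(s)\mathrm{Adv}^\sigma(s,a)$.

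**Definition.** A *trap* is a list $\sigma_1,\dots,\sigma_J$ of deterministic stationary policies such that
$$\sum_{i=1}^J\mu^{\sigma_i}(s)\,\mathrm{Adv}^{\sigma_i}(s,a)<0\qquad\text{for all }s,a.\tag{3}$$

Some policy in a trap uses an action with positive gap. Otherwise all of them would be optimal, and the sum would vanish at $a=\pi^*(s)$.

**Lemma 3.** *For every $\gamma\in(0,1)$, some MDP with $S=A=3$ and all transition probabilities at least $\gamma/6$ has a trap.*

*Proof.* States and actions are elements of $\mathbb Z_3$. Action $\pm1$ pays $1$ and moves from $s$ to $s\pm1$. Action $0$ pays $0$ and moves to one of the other two states uniformly. With probability $\varepsilon=\gamma/2$, the next state is instead uniform on $\mathbb Z_3$.

Let $\sigma_j(s)=s-j$. Under $\sigma_j$, state $j$ plays the unpaid action and the other two states point at each other. Every state then moves to $j$ with probability $\varepsilon/3$. By symmetry,
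$$\mu^{\sigma_j}(j)=\frac\varepsilon3,\qquad\mu^{\sigma_j}(j\pm1)=\frac{1-\varepsilon/3}2,\qquad V^{\sigma_j}(j)=V^{\sigma_j}(j\pm1)-1.$$

At state $s$, an action $a=\pm1$ has advantage $1$ under $\sigma_s$, advantage $-\gamma(1-\varepsilon)$ under $\sigma_{s+a}$, and advantage $0$ under $\sigma_{s-a}$. Its sum in (3) is
$$\frac\varepsilon3-\gamma(1-\varepsilon)\frac{1-\varepsilon/3}2\le\frac\gamma6-\frac{5\gamma}{24}<0.$$
Action $0$ has advantage $0$ under $\sigma_s$ and negative advantage under the other two policies. ∎

In this example a state makes its mistakes while it is rarely visited. It earns negative regret, by avoiding the mistakes of others, while it is often visited. The *unweighted* advantages of $a=\pm1$ sum to $1-\gamma(1-\varepsilon)>0$.

This locates the error in Section 5.3 of Kash et al. (2024). To bound unobserved regret by observed regret, their proof replaces the expected time between visits by its upper bound $1/\beta$. That time multiplies an instantaneous regret which may be negative, and in that case the inequality is reversed.

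Traps persist all the way down to the threshold. The proof is in Appendix B.

**Lemma 4.** *If $\gamma\Lambda>1$, some MDP with influence at most $\Lambda$, deterministic rewards and strictly positive transition probabilities has a trap.*

### 5.3 Following a Trap Without a Clock

The copies of Base are identical and are told neither their state nor the time. To coordinate them, we call a trap *readable* if the rewards $r(s,a)$ are deterministic and the following hold, with indices taken modulo $J$.

1. We have $A\ge3$, and $\sigma_{i-1}(s)\ne\sigma_i(s)$ for all $i,s$.
2. The rewards $r(s,a)$ are linearly independent over the field $\mathbb Q(\gamma)$.
3. The values $V^{\rm unif}(s)$ of the uniform policy are distinct.

A feedback is a combination of rewards with coefficients in $\mathbb Q(\gamma)$. The coefficient of $r(s,a)$ is nonzero exactly when $(s,a)$ occurred in the window. By condition 2, the feedback therefore *shows* which pairs occurred. A feedback that is not such a combination is treated as showing all pairs.

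> **Algorithm 2: Script**
>
> Let $B=\lceil\sqrt T\rceil$ and $\ell=BL^3$. Keep a distribution $q$. At each pull, *explore* uniformly with probability $1/B$ and otherwise draw from $q$. Call the resulting distribution $p$. To *move* to an action is to shift $q$ linearly to that action over $B$ pulls.
>
> **Start.** Keep $q$ uniform for $B$ pulls. Let $\hat s$ be the state for which $(1-\gamma)V^{\rm unif}(\hat s)$ is closest to the mean of the first $L^2$ feedbacks.
>
> **Phase $i=1,2,\dots$**
>
> 1. Move to an action other than $\sigma_{i-1}(\hat s)$ and $\sigma_i(\hat s)$.
> 2. Wait for $L^2$ consecutive feedbacks that show no pair $(s,\sigma_{i-1}(s))$.
> 3. Move to $\sigma_i(\hat s)$.
> 4. Wait for $L^2$ consecutive feedbacks that show only pairs $(s,\sigma_i(s))$.
> 5. Keep $q$ fixed for $\lceil\ell\mu^{\sigma_i}(\hat s)\rceil$ pulls.
>
> **Alarm.** Throughout, maintain $Z(a)=\sum_n\big(\mathbf 1\{a_n=a\}/p_n(a)-1\big)y_n$. If some $Z(a)$ exceeds $BL^4$, shift $p$ to uniform over $B$ pulls and then start Exp3 with $\eta=1/B$.

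The alarm protects against arbitrary adversaries. The two waits resynchronize the copies in every phase, so timing errors do not accumulate. Appendix C proves the following.

**Lemma 5.** *Fix an MDP with strictly positive transition probabilities and a readable trap. For large $T$, Script has rate $2/\sqrt T$ and regret $O(\sqrt T\log^4T)$, and Main with Script as Base has $\mathrm{Gap}(T)=\Omega(T)$.*

### 5.4 Main Theorem

**Theorem 6.** *Fix $\gamma\in(0,1)$ and a finite $\Lambda\ge1$.*

1. *Suppose $\gamma\Lambda<1$. In every MDP with influence at most $\Lambda$, every Base with regret $\mathcal R$ and rate $c$ gives $\mathrm{Reg}(T)=\tilde O(S\mathcal R+\sqrt T+cT)$. The constants depend only on $\gamma$ and $\Lambda$.*
2. *Suppose $\gamma\Lambda>1$. There is a fixed MDP with influence at most $\Lambda$, satisfying Assumptions 1 and 2, with the following property. For every large $T$, some Base with regret $O(\sqrt T\log^4T)$ and rate $2/\sqrt T$ gives $\mathrm{Reg}(T)=\Omega(T)$.*
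3. *If the influence is unrestricted, the conclusion of part 2 holds for every $\gamma$, with $S=A=3$, $\beta=\gamma/6$ and $\tau=2/\gamma$.*

*Proof.* Part 1 is Lemma 2. For the other parts, we make the traps of Lemmas 3 and 4 readable and apply Lemma 5.

1. The trap of Lemma 3 already satisfies condition 1. For Lemma 4, duplicate every action and go through the list twice, using original actions at odd positions and duplicates at even positions. This preserves (3) and the influence.
2. Conditions 2 and 3 fail only on countably many hyperplanes of reward vectors, because $\mathbb Q(\gamma)$ is countable and the linear map $r\mapsto V^{\rm unif}$ is onto. The inequalities (3) are strict. A small generic perturbation of the rewards within $[0,1]$ therefore gives a readable trap, and leaves the transitions unchanged. ∎

## 6 Case Study: Exp3

### 6.1 Exp3 Can Have Nearly Linear Regret

**Theorem 7.** *For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for all large $T$ and all $\eta\in(0,1]$. Some MDP with $A=2$ satisfies Assumptions 1 and 2 with $S,1/\beta,\tau\le L^{45}$, and on it Main with Exp3 as Base has*
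$$\mathrm{Gap}(T)\ge T^{1-C/\log\log T}.$$
*The same holds if each state runs one instance of Exp3 in place of $m$ copies.*

On these instances, the bounds claimed for both variants in Section 6 of Kash et al. (2024) would be $\sqrt T\,\mathrm{polylog}\,T$.

The MDP contains a chain in which each state can either stop or continue to its predecessor. Continuing is optimal, but it looks bad for as long as the predecessor stops. Each state is visited often during that period and much less often afterwards. Exp3 must cancel its old evidence at the lower visit rate, so each link stretches the delay by a polylogarithmic factor. The gap shrinks by only a constant factor per link. After order $\log T/\log\log T$ links, the delay is nearly $T$ and the gap is still $T^{-o(1)}$. The proof is in Appendix D.

### 6.2 A Matching Upper Bound

Unlike Script, Exp3 with a small learning rate improves all values almost monotonically. This rules out cycling, whatever the influence.

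**Theorem 8.** *Under Assumptions 1 and 2, let $\kappa=\lceil\log(4/\beta)/\log(1/\gamma)\rceil$. Main with Exp3 as Base and $\eta=T^{-2/3}$ has*
$$\mathrm{Reg}(T)\le\mathrm{poly}\big(S,A,\tau,\tfrac1\beta,\tfrac1{1-\gamma},L\big)\cdot T^{1-1/(6\kappa)}.$$

The proof is in Appendix E. Since $\kappa=O(\log\log T)$ when $1/\beta\le L^{45}$, the two theorems match.

**Corollary 9.** *Fix $\gamma$. Let $\mathcal C_T$ be the class of MDPs satisfying Assumptions 1 and 2 with $S,A,1/\beta,\tau\le L^{45}$. For Main with Exp3 as Base,*
$$\inf_\eta\ \sup_{\mathcal C_T}\ \mathrm{Reg}(T)=T^{1-\Theta(1/\log\log T)}.$$

## 7 Conclusion

Frequent visits and slow change do not make local regret guarantees add up. They do add up when actions change transition probabilities by a factor less than $1/\gamma$, and this constant cannot be increased.

Several questions remain. We do not settle the boundary case $\gamma\Lambda=1$. Our lower bound near the threshold uses a learner that is tailored to the MDP and reads its feedback exactly. The Exp3 instance uses neither device, but it has unbounded influence, so the threshold for Exp3 itself is open. Finally, Theorem 7 covers every learning rate, while Theorem 8 uses a smaller rate than the customary $T^{-1/2}$.

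## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.
- M. D'Andrea, B. Light. Equilibrium in multi-agent reinforcement learning. arXiv:2608.22840, 2026.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. *MobiHoc*, 2024.
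- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- I. Kash, L. Reyzin, Z. Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. *ALT*, 2024. arXiv:2205.09056.
- I. Kash, M. Sullins, K. Hofmann. Combining no-regret and Q-learning. *AAMAS*, 2020.
- V. Kovařík, V. Lisý. Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. *Machine Learning*, 2020.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
- B. Monnot, G. Piliouras. Limits and limitations of no-regret learning in games. *Knowledge Engineering Review*, 2017.
- G. Neu, A. György, C. Szepesvári, A. Antos. Online Markov decision processes under bandit feedback. *NeurIPS*, 2010.
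- T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 2015.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.

## Appendix A. Technical Tools

**Lemma 10.** *Let $(\mathcal G_t)$ be a filtration. For $t\le2T$, let $\xi_t$ be $\mathcal G_{t+k}$-measurable, with $|\xi_t|\le b$ and $\mathbb E[\xi_t^2|\mathcal G_t]\le v$. With probability at least $1-T^{-5}$, every interval $I$ satisfies*
$$\Big|\sum_{t\in I}\big(\xi_t-\mathbb E[\xi_t|\mathcal G_t]\big)\Big|=O\big(\sqrt{k|I|vL}+kbL\big),$$
*with an absolute constant. We call $k$ the lag.*

*Proof.* Freedman's inequality (1975) states that a martingale started at zero, with increments bounded by $b'$ and total conditional variance at most $W$, exceeds $u$ with probability at most $\exp(-u^2/(2W+2b'u))$. Apply it with both signs to each residue class modulo $k$ in $I$, taking $b'=2b$ and $W=(|I|/k+1)\min(v,b^2)$. Sum over the classes and take a union bound. ∎

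**Lemma 11.** *An Exp3 update with action $a$ and feedback $y$ satisfies*
$$p'-p=(1-\eta)\alpha(\mathbf 1_a-q),\qquad|\alpha-q(a)z|\le4q(a)z^2,\qquad0\le(1-\eta)\alpha\le2\eta y/A\tag{4}$$
*for some $\alpha$. The conditional mean of $z$ given the past is at most $\eta$. If $\eta\le1/2$, then for all $a$ and $n$,*
$$\sum_{j\le n}\Big(\frac{\mathbf 1\{a_j=a\}}{p_j(a)}-1\Big)y_j\le\frac{A\log A}\eta+2\eta n+2\sum_{j\le n}z_j.\tag{5}$$

*Proof.* Put $u=q(a)(e^z-1)$ and $\alpha=u/(1+u)$. Since $z\in[0,1]$, we have $q(a)z\le u\le q(a)z(1+z)$. Together with $u-u^2\le\alpha\le u$ and $(1-\eta)q\le p$, this gives (4). The mean of $z$ is at most $\sum_ap(a)\cdot\eta/(Ap(a))=\eta$.

An update increases $\log\|w\|_1$ by at most $u\le(\eta/A)(y+2\eta+2z)$. Comparing $\log w(a)$ with $\log\|w\|_1$ gives (5). ∎

## Appendix B. Proof of Lemma 4 (Traps Above the Threshold)

Choose $d\ge2$ and $n\ge3d$ so large that, with $N=n-d$ and $\lambda=(1+\Lambda(N-1))/N$,
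$$\gamma\lambda(1-\gamma^{d-1})>1.$$

States are words of $d$ distinct letters from $\{1,\dots,n\}$. A transition drops the first letter and appends one of the $N$ letters absent from the current word. An action is a pair $(u,r)$, where $u$ is an absent letter and $r\in\{0,1\}$. It pays $r$, and draws the new letter with weight $1$ on $u$ and weight $\Lambda$ on every other absent letter. The influence is $\Lambda$. Every policy is irreducible, because any two words are connected through a word disjoint from both.

Let $w=(1,\dots,d)$. Let $\sigma$ choose $r=0$ at $w$ and $r=1$ elsewhere. It takes $u$ to be the last letter plus one whenever that is allowed, and chooses $u$ arbitrarily otherwise. Write $P=P^\sigma$ and $\mu=\mu^\sigma$. Then
$$\delta:=V^*-V^\sigma=\sum_{k\ge0}\gamma^kP^k\mathbf 1_w.$$

Averaging over $u$ gives the kernel $P_0$ that appends a uniform absent letter. Hence
$$D:=\sum_s\mu(s)\frac1N\sum_u\mathrm{Adv}^\sigma(s,(u,1))=\mu\delta-\gamma\mu P_0\delta.$$

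Let $0\le k\le d-2$. If $P^k(s',w)>0$, then $s'$ ends in $(1,\dots,d-k)$. Every predecessor $s$ of $s'$ ends in $d-k-1$ and does not contain $d-k$. So $\sigma$ chooses $u=d-k$ at $s$, and $P_0(s,s')=\lambda P(s,s')$. It follows that
$$\mu P_0P^k\mathbf 1_w=\lambda\,\mu P^{k+1}\mathbf 1_w=\lambda\mu(w).$$
Since $\mu\delta=\mu(w)/(1-\gamma)$,
$$D\le\frac{\mu(w)}{1-\gamma}\Big(1-\gamma\lambda(1-\gamma^{d-1})\Big)<0.$$

Permutations of the letters are automorphisms of the MDP, and they act transitively on the pairs $(s,u)$. Take the list of all $n!$ images of $\sigma$. At every $(s,(u,1))$, the sum in (3) is a positive multiple of $D$. At $(s,(u,0))$ it is smaller still. The list is therefore a trap.

Finally, mix every transition with the uniform distribution, using a small weight $\varepsilon>0$. This does not increase the influence. By irreducibility, the stationary distributions are continuous at $\varepsilon=0$, so (3) persists. ∎

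## Appendix C. Proof of Lemma 5 (Script)

Constants here depend on the MDP and the trap, but not on $T$ or the phase. Let $\beta$ be the least transition probability.

**Bandit guarantees.** Every feedback changes $p$ by at most $2/B$. Let $N$ be the minimum of $T$ and the alarm time. Against any adaptive adversary, optional stopping gives
$$\mathbb E\sum_{n\le N}\big(y_n(a)-y_n(a_n)\big)=\mathbb E\,Z_N(a)\le BL^4+AB.$$
The shift to uniform costs at most $B$, and Exp3 costs $O(B)$.

**Typical behavior.** Now run Main for $2T$ rounds with the alarms disabled. We will show that, with probability $1-o(1)$, no alarm would have sounded by round $T$. A *tick* is a block of $m$ rounds, so each copy is pulled at most once per tick. With probability $1-o(1)$, the following hold for all copies and all intervals.

**(a)** *In $n\ge L^2$ consecutive ticks, each copy is pulled at least $\beta n/2$ times.* This is a Chernoff bound.

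**(b)** *Each copy identifies its state correctly.* All copies play uniformly during the first $B$ ticks, and by (a) these ticks contain each copy's first $L^2$ windows. Under uniform play, a copy's feedbacks are independent, with mean within $T^{-1/2}$ of $(1-\gamma)V^{\rm unif}(s)$. Apply Hoeffding's inequality.

**(c)** *Let $x$ and $x'=(s',h')$ have different residues, and let $E$ be a set of actions. If $x'$ gives $E$ probability at least $1/A$ throughout $L^2$ consecutive windows of $x$, then one of those windows shows a pair $(s',a)$ with $a\in E$.* Each window contains a round of residue $h'$ after its first round. The failure probability for a given run of windows is therefore at most $(1-\beta/A)^{L^2}$.

**(d)** *Any $B$ consecutive ticks contain $L^3$ consecutive ticks without exploration.* Disjoint blocks of $L^3$ ticks are independently free of exploration, each with probability at least $1-mL^3/B\ge1/2$.

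**(e)** *If all copies hold $q=\sigma_i$ for $n\le2\ell$ consecutive ticks, then copy $(s,h)$ is pulled $n\mu^{\sigma_i}(s)\pm B$ times in them.* Couple the process with one in which the copies hold $\sigma_i$ forever from the start of the interval. In that process, the probability of a pull given the history $L^2$ ticks earlier is $\mu^{\sigma_i}(s)+O(1/B)$. Lemma 10 with lag $L^2$ bounds the total error by $O(L^3\sqrt B)$.

**(f)** *Over at most $2\ell$ consecutive pulls, the change in $Z(a)$ is within $O(BL^2)$ of the sum of its conditional means.* Apply Lemma 10 along the copy's pulls, with lag $1$ and $b,v=O(B)$.

**Synchronization.** Let $t_i$ be the tick in which the last copy enters phase $i$. By (a), $t_1=O(B)$. Assume inductively that, when the first copy enters phase $i$, all the others are in step 5 of phase $i-1$, or in Start if $i=1$.

From then on, a copy at $s'$ that has not entered phase $i$ plays $\sigma_{i-1}(s')$ with probability at least $1/A$. By (c), a copy finishes step 2 only after all copies of other residues have entered the phase.

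Similarly, a copy at $s'$ that has not finished step 2 avoids $\sigma_i(s')$ with probability at least $1/2$. So a copy finishes step 4 only after all copies of other residues have finished step 2.

Since $m\ge2$, these two facts imply that no copy begins step 5 before $t_i$. Step 5 takes at least $\beta\ell$ pulls, so no copy leaves the phase before $t_i+\beta\ell-1$.

By (a), all copies finish step 1 by $t_i+O(B)$. Afterwards, pairs $(s,\sigma_{i-1}(s))$ occur only through exploration, so by (d) and (a) all copies finish step 2 within $O(B)$ more ticks. The same argument applies to steps 3 and 4. Thus at some tick $t_i+O(B)$, all copies are in step 5 and have made $O(B)$ pulls in it.

By (e), the first copy leaves step 5 at tick $t_i+\ell\pm O(B)$, and every copy then has $O(B)$ pulls left. By (a), $t_{i+1}=t_i+\ell\pm O(B)$. This completes the induction. It also shows that all copies hold $\sigma_i$ during all but $O(B)$ ticks of $[t_i,t_{i+1}]$.

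**No alarm sounds.** The conditional mean of an increment of $Z(a)$ always lies in $[-1,1]$. While all copies hold $\sigma_i$, it equals $(1-\gamma)\mathrm{Adv}^{\sigma_i}(s,a)+O(1/B)$, by Lemma 1 and the Lipschitz dependence of values on the policy. By (e) and (f), the change in $Z(a)$ over $[t_i,t_{i+1}]$ is
$$(1-\gamma)\,\ell\,\mu^{\sigma_i}(s)\,\mathrm{Adv}^{\sigma_i}(s,a)\pm O(BL^2).$$

Since $\ell=BL^3$, inequality (3) makes the change over $J$ consecutive phases negative for large $T$. Before $t_1$, and within any $J$ phases, $Z(a)$ rises by at most $O(\ell)$. It therefore stays below $BL^4$.

Finally, $g(s,\sigma_i(s))>0$ for some $s$ and $i$. A constant fraction of the first $T$ rounds are pulls at $s$ by a copy holding $\sigma_i(s)$. Hence $\mathrm{Gap}(T)=\Omega(T)$. ∎

## Appendix D. Proof of Theorem 7 (Exp3 Lower Bound)

Constants here depend only on $\gamma$. In particular $m=\Theta(L)$. Put
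$$\rho=L^6,\qquad K=\rho^7,\qquad n_k=\rho^{k+4}/\eta,\qquad\bar\gamma=\gamma(1-1/m),\qquad\Delta_k=\tfrac12(\bar\gamma/4)^k.$$
If $K/T\le\eta\le1/K$, let $d\ge1$ be the largest integer with $n_{d+2}\le T$. Otherwise let $d=0$. In both cases $d\le\log T/\log\rho$. For large $T$, we have $\Delta_k\ge\rho^{-k/2}$ for all $k\ge1$.

### D.1 The Instance

A *corridor* is a path of $H$ states with zero reward, in which both actions move forward. To *restart* is to go to the first state of a distinguished waiting corridor. In every round, with probability $1/m$, the move described below is replaced by a *forced* restart.

- **Waiting corridor.** At its end, draw $j$ uniformly from $\{0,\dots,d\}$. Go to a uniform leaf if $j=0$, and to timer $j$ otherwise.
- **Leaves.** There are $K$ leaves. One action pays $1$ and the other pays $0$. Both restart.
- **Chain states $s_1,\dots,s_d$.** At $s_k$, *stop* pays $\bar\gamma^k-\Delta_k$ and restarts. *Continue* pays $0$ and moves to $s_{k-1}$, or to a uniform leaf if $k=1$.
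- **Timers $1,\dots,d$.** At timer $k$, *open* pays $0$ and enters a private corridor leading to $s_k$. *Shut* pays $1/(4\eta n_k)$, enters that corridor with probability $1/K$, and otherwise restarts.

Forced restarts give Assumption 2 with $\tau=m$. Every state can be reached by a forced restart followed by fewer than $2m$ ordinary moves, and $(1-1/m)^{2m}\ge1/16$. So under any control,
$$\Pr(S_t=s\mid\mathcal F_{t-2m})\ge\beta:=\frac1{16m(d+1)K}.\tag{6}$$
Thus $S,1/\beta,\tau\le L^{45}$ for large $T$. For a timer, (6) improves to $\Omega(L^{-2})$. The same improvement holds for $s_k$ as long as timer $k$ opens with probability at least $1/4$.

Because of the corridors, the feedback at a timer, at a leaf, or after *stop* is $1-\gamma$ times the immediate reward. Also, visits to any one state outside the corridors are at least $m$ rounds apart. A single instance of Exp3 at such a state thus receives each feedback before its next pull, and the proof below applies to both variants.

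By (4), an update changes an action probability by at most $\eta y$. Averaging over the leaves, a uniform leaf in round $t$ takes the paying action with probability at most
$$\tfrac12+\eta t/K.\tag{7}$$

If $d=0$, the unpaid leaf action has gap $1$. When $\eta>1/K$, it is always played with probability at least $1/(2K)$. When $\eta<K/T$, a uniform leaf plays it with probability at least $1/4$ up to round $T/4$, by (7). In both cases $\mathrm{Gap}(T)\ge T/\mathrm{polylog}\,T$. From now on assume $d\ge1$.

### D.2 Visit Counts

We use Lemma 10 polylogarithmically many times, so all its conclusions below hold together with probability at least $1-1/T$.

An update of timer $k$ changes its distribution by at most $1/(4n_k)$ per action. It therefore opens with probability at least $1/4$ up to round $n_k$. Lemma 10 with lag $2m$ gives:

**(i)** *Each copy of $s_k$ is pulled $\Omega(n_k/L^3)$ times during $(n_{k-1},n_k]$.*

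The weight of *open* never changes, so *shut* always has probability at least $1/2$. By Lemma 10, each copy of timer $k$ receives $\Omega(n_{k+1}/L^3)$ feedbacks for *shut* before round $n_{k+1}/2$. Each adds at least $(1-\gamma)/(8n_k)$ to the logarithm of that action's weight, for a total of $\Omega(L^3)$. From then on, the timer opens with probability at most $\eta/2+e^{-\Omega(L^3)}\le1/K$. Hence:

**(ii)** *After round $n_{k+1}/2$, a visit to timer $k$ enters its corridor with probability at most $2/K$.*

Call an entry into the corridor of timer $k$, or a *continue* at $s_{k+1}$, *unlikely* if its conditional probability given the current history is at most $2/K$. Lemma 10 with lag $1$ gives:

**(iii)** *There are $O(n_{k+2}/K+L)=O(n_{k-1})$ such unlikely events up to round $n_{k+2}$.*

### D.3 The Chain Gets Stuck

Say that $s_k$ is *stuck* in a round if each of its copies continues with probability at most $1/K$. For a pull at $s_k$ in round $u$, let
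$$\theta_u=\big(U_u(\text{stop})-U_u(\text{continue})\big)/(1-\gamma).$$
By induction on $k$, the expected discounted reward collected from $s_k$ before the next restart is at most $\bar\gamma^k$. So $\theta_u\ge-\Delta_k$ always.

If $s_{k-1}$ is stuck in round $u$, it stops with probability at least $1/2$ in round $u+1$. Continuing from $s_k$ is then worth at most
$$\bar\gamma\big(\bar\gamma^{k-1}-\Delta_{k-1}/2\big)=\bar\gamma^k-2\Delta_k,$$
so $\theta_u\ge\Delta_k$. For $k=1$ and $u\le n_2$, the bound (7) shows that continuing is worth at most $\frac34\bar\gamma=\bar\gamma-2\Delta_1$, so again $\theta_u\ge\Delta_1$.

For a copy $x$ of $s_k$, let $D_x(t)=\log\big(w(\text{stop})/w(\text{continue})\big)$ at the start of round $t$. A pull in round $u$ contributes an increment of absolute value at most $1$. Its conditional second moment is at most $\eta$, and its conditional mean is $\eta(1-\gamma)\theta_u/2$. At most one increment is pending. Lemma 10 with lag $m$ gives, for all $t\le n_{k+2}$,
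$$D_x(t)\ge\frac{\eta(1-\gamma)}2\sum_{u<t:\ X_u=x}\theta_u-O\big(L\rho^{k/2+3}\big).\tag{8}$$

**Claim.** *For every $k\le d$, state $s_k$ is stuck throughout $(n_k,n_{k+2}]$.*

Suppose not. Take the earliest round $t$ in which the claim fails, say for a copy $x$ of $s_k$. Split the sum in (8) into three parts.

1. Rounds $u\le n_{k-1}$ contribute at least $-\Delta_kn_{k-1}$.
2. For $n_{k-1}<u\le n_{k+1}$ with $u<t$, every term is at least $\Delta_k$. This follows from the choice of $t$, or from (7) if $k=1$. By (i), these rounds contribute $\Omega(\Delta_kn_k/L^3)$.
3. A visit to $s_k$ in a round $n_{k+1}<u<t$ follows either a corridor entry in round $u-m$ or a *continue* at $s_{k+1}$ in round $u-1$. By (ii) and the choice of $t$, all but at most one of these events are unlikely. By (iii), these rounds contribute at least $-O(\Delta_kn_{k-1})$.

Since $n_{k-1}=n_k/L^6$, the whole sum is $\Omega(\Delta_kn_k/L^3)$. Also $\eta\Delta_kn_k\ge\rho^{k/2+4}$. Thus (8) gives
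$$D_x(t)\ge\rho^{k/2+3}\big(\Omega(L^3)-O(L)\big)\ge L.$$
The copy then continues with probability at most $\eta/2+e^{-L}\le1/K$. This contradiction proves the claim.

### D.4 Regret

Continuing all the way to a leaf and taking its paying action shows that $V^*(s_d)\ge\bar\gamma^d$. Stopping is followed by a corridor, so
$$Q^*(s_d,\text{stop})\le\bar\gamma^d-\Delta_d+T^{-1/2}.$$
The bound on $d$ gives $\Delta_d\ge T^{-O(1/\log\log T)}$, and hence $g(s_d,\text{stop})\ge\Delta_d/2$. Finally, $n_{d+2}>T/\rho$ by the choice of $d$. By (6) and the claim,
$$\mathrm{Gap}(T)=\Omega\big((\beta-1/T)\,\Delta_d\,T/\rho\big)\ge T^{1-C/\log\log T}.\qquad∎$$

## Appendix E. Proof of Theorem 8 (Exp3 Upper Bound)

Write $\Phi$ for a polynomial in $S,A,\tau,1/\beta,1/(1-\gamma)$ and $L$, which may change from line to line. Note that $m,\kappa\le\Phi$ and $\epsilon_T\le\Phi T^{-1/2}$. We may assume $\eta\le1/2$. The failure events of Lemma 10 contribute at most $\Phi$ to the regret, so we work outside them.

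**Step 1: values are almost monotone.** Suppose the pull of $x=X_t$ in round $t$ changes that copy's distribution from $p$ to $p'$. Let $M_t=(I-\gamma P^{\pi_t})^{-1}$. For every $x_0$, the performance difference identity (Kakade and Langford, 2002) reads
$$V_{t+m}(x_0)-V_{t+H}(x_0)=M_{t+m}(x_0,x)\,\langle p'-p,\,Q_{t+H}(x,\cdot)\rangle.$$
The policy changes by at most $2\eta$ per round. Replacing $M_{t+m}$ and $Q_{t+H}$ by $M_t$ and $Q_t$ therefore costs at most $\Phi\eta^2$.

By (4) and $q\le2p$,
$$\mathbb E\big[\langle p'-p,Q_t(x,\cdot)\rangle\mid\mathcal F_t\big]=\frac{(1-\eta)\eta}A\,\mathrm{Cov}_{a\sim q}\big(U_t(a),Q_t(x,a)\big)\pm\Phi\eta^2.$$
By Lemma 1, the covariance is at least $-\Phi\epsilon_T$. Since $M_t\ge0$, each change in value has conditional mean at least $-\Phi T^{-7/6}$. Its absolute value is at most $\Phi\eta$. Lemma 10 with lag $m$ now gives
$$\delta_{t'}(x_0)\le\delta_t(x_0)+\Phi T^{-1/6}\qquad\text{for all }t\le t'\le T.$$

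Define $f_t(x)=(1-\gamma)\min_{u\le t}\delta_u(x)\in[0,1]$. It is nonincreasing in $t$ and lies within $\Phi T^{-1/6}$ of $(1-\gamma)\delta_t(x)$.

**Step 2: local regret on every prefix.** Fix $x=(s,h)$ and let $I_t=\mathbf 1\{X_t=x\}$. Use (5) with $a=\pi^*(s)$. Apply Lemma 10 to its left side with $b,v=O(A/\eta)$, and to $\sum_jz_j$ with $b=1$ and $v=\eta$. Together with Lemma 1, identity (1) and Step 1, this yields
$$\sum_{t\le n}I_t\big(f_t(x)-\gamma P_*f_t(x)\big)\le\Phi T^{5/6}\qquad\text{for all }n\le T.\tag{9}$$

**Step 3: visits on every prefix.** Let $j=\lceil\tau\log(4/\beta)\rceil$. From a given state, the least probability of being at $s$ after $j$ steps is attained by a sequence of Markov policies. Repeat this sequence periodically. By Assumption 2, the state distribution after any positive multiple of $j$ steps is within $\beta/2$ of that after $j$ steps. Assumption 1 then shows that the least probability is at least $\beta/2$. Lemma 10 with lag $j$ gives
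$$\frac{\beta n}{2m}-\Phi\sqrt T\le\sum_{t\le n}I_t\le\frac nm+1\qquad\text{for all }n\le T.\tag{10}$$

**Step 4: contraction of a high power.** We use the classical argument for weak majorization. The weights $\kappa f_t(x)^{\kappa-1}$ are nonincreasing and lie in $[0,\kappa]$. By Abel summation, inserting them into (9) costs at most a factor $\kappa$. Convexity gives $u^\kappa-v^\kappa\le\kappa u^{\kappa-1}(u-v)$ for $u,v\ge0$, and also $(P_*f_t)^\kappa\le P_*(f_t^\kappa)$. Therefore
$$\sum_{t\le T}I_tf_t(x)^\kappa\le\gamma^\kappa\sum_{t\le T}I_t\,P_*(f_t^\kappa)(x)+\Phi T^{5/6}.$$

Both sums weight a nonincreasing sequence in $[0,1]$ by $I_t$. Put $F(x)=\sum_{t\le T}f_t(x)^\kappa$. A second Abel summation, using (10), gives
$$\frac\beta{2m}F(x)\le\frac{\gamma^\kappa}m\max_{x'}F(x')+\Phi T^{5/6}.$$
Since $\gamma^\kappa\le\beta/4$, we conclude that $\max_xF(x)\le\Phi T^{5/6}$.

By Hölder's inequality,
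$$\sum_{t\le T}f_t(x)\le T^{1-1/\kappa}F(x)^{1/\kappa}\le\Phi\,T^{1-1/(6\kappa)}.$$
Summing over the $Sm$ copies and returning from $f_t$ to $\delta_t$ proves the theorem. ∎
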